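# How Many Outcomes Does Myerson's Lemma Need? Monitoring an Agent with Private Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

When an agent with a private cost per unit of effort takes an observable action, every monotone allocation rule can be implemented at Myerson's payments. When the action is hidden, some monotone rules cannot be implemented, and limited liability can force a surcharge on the others. We ask how many outcomes a monitoring technology needs to restore Myerson's lemma. The outcome distributions may be designed freely for the given effort levels, but one technology must serve all monotone rules. We do not count the outcome that signals opting out.

For $n$ costly actions, with costs and efforts in $[0,1]$, the best achievable surcharge in the worst case over effort levels is infinite with two outcomes (for $n\ge4$), $\Theta(n)$ with three, $\Theta(\log^2 n)$ with four, and bounded with five. For every effort vector, the number of outcomes needed for *zero* surcharge is, up to absolute constants, the number of dyadic scales that the efforts occupy. If the efforts lie within a factor $36/35$ of one another, five outcomes give zero surcharge for any number of actions, and four in general do not. Under monotone likelihood ratios, no fixed number of outcomes keeps the surcharge bounded. With $D$-dimensional costs and efforts, the threshold for bounded surcharge is exactly $2D+3$.

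## 1 Introduction

Myerson's lemma [My81] says that the implementable allocation rules for a single-parameter agent are the monotone ones, and it gives the price of each. Alon, Dütting and Talgam-Cohen [ADT21] study such an agent when his action is hidden, so that payments depend only on a random outcome. Both parts of the lemma then weaken. A monotone rule, even a constant one, may be unimplementable. An implementable rule costs Myerson's payments plus a constant, and under limited liability this constant cannot always be set to zero. We call it the *surcharge*.

**How much must the principal observe?** Both difficulties disappear if each of the $n$ actions produces its own outcome [ADT21, Section 2.4]. Now consider a platform that grades work on a short scale. It fixes one grading procedure for many principals, who have different rewards and beliefs and therefore want different allocation rules. How many grades does it need so that all of them can act as if effort were observable?

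**Limited liability vs. large fines.** With unbounded fines, three outcomes are enough, because a quadratic penalty can deter every deviation from a recommended action. Under limited liability, the agent must first be paid whatever he may later be fined. The question becomes one of packing many actions into a low-dimensional simplex while keeping them cheap to tell apart. Table 1 shows the answer.

| Outcomes $m$ | $\le2$ | $3$ | $4$ | $5$ | $m\to\infty$, with $n>5m$ |
|---|---|---|---|---|---|
| Surcharge | $\infty$ | $\Theta(n)$ | $\Theta(\log^2n)$ | $O(1)$ | $2^{-\Theta(m)}$ |

*Table 1: The surcharge that the best technology needs to implement all monotone rules, in the worst case over $n\ge4$ effort levels. Costs and efforts lie in $[0,1]$.*

### 1.1 Our Results

We first show that the constant rules are the hardest ones: a technology implements all monotone rules with a given surcharge as soon as it so implements the constant rules (Theorem 3.1). We then characterize the best technology.

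**Theorem** (Informal characterization; see Theorem 3.3). *Fix $m\ge3$. Place the actions in $\mathbb R^{m-2}$ so that the squared distance between any two is at least their difference in effort. The least surcharge with $m$ outcomes equals the least squared radius of such a placement, up to a factor depending on $m$ and an additive $1$.*

The first application determines when hidden action costs nothing. Zero surcharge is equivalent to earning the observable-action revenue for every prior and every vector of expected rewards (Corollary 3.2).

**Theorem** (Zero surcharge; see Theorem 4.3). *If the efforts occupy $L$ dyadic scales, then $\Theta(L)$ outcomes are necessary and sufficient for zero surcharge. Five suffice if the efforts lie within a factor $36/35$. Four do not suffice for a fine enough grid of efforts in any interval.*

For the efforts $1/n,2/n,\dots,1$, this reduces the $n$ outcomes of perfect monitoring to $\Theta(\log n)$, which is optimal. The second application is Table 1 (Theorem 4.5).

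The five-outcome technology depends on effort very irregularly, and the standard regularity assumption of contract theory rules out its guarantee. For equally spaced efforts and fixed $m\ge4$, the least surcharge under monotone likelihood ratios is $n^{\Theta(1/m)}$ (Theorem 4.6). The last application shows where the number five comes from.

**Theorem** (Multi-parameter types; see Theorem 4.7). *With costs and efforts in $[0,1]^D$, the surcharge can be bounded independently of the action set if and only if there are at least $2D+3$ outcomes.*

### 1.2 Related Work

The model is that of [ADT21], whose characterization decides whether a given rule is implementable under a given technology. Alon, Dütting, Li and Talgam-Cohen [ADLT23] show that the virtual welfare maximizer can be unimplementable. They also stress that the utility of the costliest type, our surcharge, cannot be normalized away.

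Castiglioni, Chen, Li, Xu and Zuo [CCLXZ25] prove that optimal contracts in this model are hard to approximate. They also give the closest positive result: a single contract is optimal if the technology has rank $n$ and limited liability is dropped. Our technologies keep limited liability and can have constant rank. Menus are necessary for this (Section 2.4).

An older literature gives conditions under which noisy observation is harmless for a risk-neutral agent with unlimited liability [Pi87, MR89, CGR92]. We take the idea of quadratic penalties from it. Li and Yang [LY20] and Georgiadis and Szentes [GS20] design monitoring technologies under pure moral hazard. To our knowledge, the number of outcomes needed to support all screening rules under limited liability has not been studied.

Our geometric tools come from the theory of critical values. The three-dimensional placement is a Cantor construction in the tradition of Whitney [Wh35]; see also Assouad [As83]. The planar obstruction is related to the endpoint Sard theorems of Bates [Ba93] and of Landis (see [BKK13]). Altaf and Csörnyei [AC25] study non-shrinking embeddings using isoperimetry, and two-sided bounds of order $N^{1/d}\log N$ for finite subsets of $\mathbb R^d$ appear in [CV, Section 7.1]. We claim no novelty for these geometric estimates in the case $D=1$, and Appendix A proves the versions we need. The passage from contracts to point sets uses Minty's parametrization of monotone relations [Mi62].

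## 2 Model

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $y^+=\max(y,0)$.

### 2.1 Efforts and Technologies

The agent has actions $0,\dots,n$, with efforts $0=\gamma_0<\gamma_1<\dots<\gamma_n\le1$. His private type is $c\in[0,1]$, and action $i$ costs him $c\gamma_i$. As in [ADT21], a null outcome $0$ occurs exactly when he takes action $0$.

A *technology with $m$ outcomes* assigns to each action $i\ge1$ a distribution $F_i$ on $\{1,\dots,m\}$. Some outcomes may be unused. The principal's expected reward from action $i$ is $R_i\ge0$, with $R_0=0$.

*Remark.* We treat the outcome as a performance measure, so it need not determine the reward. To make rewards a function of the outcome, as in [ADT21], two more outcomes suffice. Replace $F_i$ by $(\frac12F_i,\ \eta R_i,\ \frac12-\eta R_i)$ for small $\eta>0$, and give reward $1/\eta$ to the first new outcome and zero to all others. Doubling the payments on outcomes $1,\dots,m$ and paying nothing on the new ones preserves all expected payments. Our lower bounds on the surcharge hold under either convention.

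### 2.2 Contracts and the Surcharge

A contract consists of an allocation rule $x:[0,1]\to\{0,\dots,n\}$ and a payment vector $t^c\in\mathbb R^{m+1}_{\ge0}$ for each report $c$. Let $T^c_k$ be the expected payment for report $c$ and action $k$. The contract is *incentive compatible* (IC), and *implements* $x$, if
$$T^c_{x(c)}-c\gamma_{x(c)}\ \ge\ T^{c'}_k-c\gamma_k\qquad\text{for all }c,c',k.$$

A rule is *monotone* if it is nonincreasing in $c$. Its Myerson utility and payment are
$$U^x(c)=\int_c^1\gamma_{x(z)}\,dz,\qquad p^x(c)=c\gamma_{x(c)}+U^x(c).$$
By the payment identity [My81, ADT21], every IC contract has a monotone rule and satisfies $T^c_{x(c)}=p^x(c)+s$ for all $c$. Here $s\ge0$ is the utility of type $1$, and we call it the *surcharge*. It can always be raised, by adding a constant to all payments.

**Definition 2.1.** Let $\rho(F,\gamma)$ be the infimum of the $s$ such that every monotone rule is implementable under $F$ with surcharge $s$, or $\infty$ if there is no such $s$. Let $\rho_m(\gamma)$ be the infimum of $\rho(F,\gamma)$ over technologies with $m$ outcomes. Let $\rho_m(n)$ be the supremum of $\rho_m(\gamma)$ over effort vectors with $n$ costly actions.

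### 2.3 An Example

Let $n\ge4$ be even and $\gamma_i=i/n$. The outcome records the number of successes in two independent trials, each succeeding with probability $\gamma_i$. Expected pay is then a quadratic polynomial $Q(\gamma)$ that is nonnegative on $[0,1]$.

Suppose that all types should exert effort $1/2$, for which Myerson's payment is $1/2$. Type $1$ must not prefer less effort, so $Q(\frac12)-Q(\frac12-\frac1n)\ge\frac1n$. Type $0$ must not prefer more, so $Q(\frac12+\frac1n)\le Q(\frac12)$. Hence $Q''\le-n$. Since $Q(0),Q(1)\ge0$, the principal pays $Q(\frac12)\ge n/8$.

### 2.4 Relation to Simpler Settings

*If the rule is known in advance, two outcomes suffice.* Given a monotone $x$, let action $k$ produce outcome $1$ with probability $\min_c\,(U^x(c)+c\gamma_k)$, and pay $1$ for that outcome only. No action gives type $c$ more than $U^x(c)$, and action $x(c)$ gives exactly that.

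*Without menus, $n$ outcomes are necessary.* Consider the rules that use all actions and switch from $i$ to $i-1$ at type $z_i$, where $1>z_1>\dots>z_n>0$. Myerson's payment for action $i$ is $\sum_{k\le i}z_k(\gamma_k-\gamma_{k-1})$, and these vectors fill an open subset of $\mathbb R^n$. If one payment vector implements each such rule, they all lie in the column span of $F$, because that span contains $\mathbf 1$. So $F$ has rank $n$.

## 3 Characterization of the Surcharge

Section 3.1 treats a given technology, and Section 3.2 optimizes over technologies.

### 3.1 Characterization for a Given Technology

**Theorem 3.1.** *For every $F$, $\gamma$ and $s\ge0$, the following are equivalent.*

1. *Every monotone rule is implementable with surcharge $s$.*
2. *The constant rules $x\equiv1,\dots,x\equiv n$ are implementable with surcharge $s$.*
3. *With $a_i=\gamma_i+s$, there are $h^1,\dots,h^n\in\mathbb R^m_{\ge0}$ such that*
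$$F_i\cdot h^i=a_i,\qquad F_k\cdot h^i\le\min(a_i,a_k)\qquad(1\le i,k\le n).\tag{1}$$

In particular, $\rho(F,\gamma)$ is the value of a linear program, and it is attained when finite.

*Proof.* Statement 1 clearly implies statement 2. Assume statement 2, and let $h^i$ be any payment vector of the contract for $x\equiv i$, restricted to non-null outcomes. This rule has $p^x\equiv\gamma_i$, so $F_i\cdot h^i=a_i$. The IC constraint of type $0$ gives $F_k\cdot h^i\le a_i$, and that of type $1$ gives $F_k\cdot h^i\le a_k$.

Assume statement 3, and let $x$ be monotone. Extend each $h^i$ by paying $s$ on the null outcome. If $x(c)=0$, set $t^c=s\mathbf 1$. If $x(c)=i\ge1$, set
$$t^c=\theta h^i+(1-\theta)s\mathbf 1,\qquad\theta=p^x(c)/\gamma_i\in[0,1].$$
A truthful and obedient type $c$ obtains $s+U^x(c)$. A report of the first kind gives any type at most $s$. A report $c$ of the second kind, followed by action $k$, gives type $c'$ at most
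$$s+\theta\min(\gamma_i,\gamma_k)-c'\gamma_k\ \le\ s+(\theta-c')^+\gamma_i\ =\ s+\bigl(U^x(c)+(c-c')\gamma_i\bigr)^+.$$
This is at most $s+U^x(c')$, because $U^x$ is nonnegative and convex with subgradient $-\gamma_i$ at $c$. ∎

**Implications for revenue.** For a prior $G$ and rewards $R$, let $\mathrm{MYE}=\sup_x\mathbb E_{c\sim G}[R_{x(c)}-p^x(c)]$, where $x$ ranges over monotone rules. This is the optimal revenue with observable actions. Let $\mathrm{OPT}$ be the supremum of the revenue over IC contracts under $F$.

**Corollary 3.2.** *For all $G$ and $R$, we have $\mathrm{MYE}-\rho(F,\gamma)\le\mathrm{OPT}\le\mathrm{MYE}$. If $\rho(F,\gamma)>0$, then $\mathrm{OPT}<\mathrm{MYE}$ for the uniform prior and some nondecreasing $R$.*

The rewards in the second claim need not be a function of the outcome.

*Proof.* The first claim follows from the payment identity. For the second, choose $i$ such that no $h^i$ satisfies (1) with $s=0$. Set $R_k=0$ for $k<i$ and $R_k=\gamma_i$ for $k\ge i$. Under the uniform prior, an IC contract earns
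$$\int_0^1\bigl(R_{x(c)}-2c\gamma_{x(c)}\bigr)\,dc-s.$$
The integrand is uniquely maximized by action $i$ on $(0,\frac12)$ and by action $0$ on $(\frac12,1]$.

Suppose that a sequence of IC contracts has revenue tending to $\mathrm{MYE}$. Then the surcharges tend to zero and the rules converge in measure to this maximizer. So the agent's utilities converge uniformly to $\gamma_i(\frac12-c)^+$.

From each sufficiently late contract, take the payment vector of a type below $\frac12$ that is assigned action $i$. Set its payments on unused outcomes to zero. These vectors are bounded, by the IC constraint of type $0$. A limit point $t$ satisfies $F_i\cdot t=\gamma_i/2$. The constraints of types $0$ and $\frac12$ give $F_k\cdot t\le\min(\gamma_i,\gamma_k)/2$. Thus $h^i=2t$ satisfies (1), a contradiction. ∎

### 3.2 Characterization for the Best Technology

Let $\Lambda_d(\gamma)$ be the minimum of $\max_i|w_i|^2$ over all $w_1,\dots,w_n\in\mathbb R^d_{\ge0}$ satisfying
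$$|w_i-w_k|^2\ge|\gamma_i-\gamma_k|\qquad\text{for all }i,k.\tag{2}$$

**Theorem 3.3** (Geometric characterization). *For every $m\ge3$ there is a constant $C_m$ such that, for all $n$ and $\gamma$,*
$$\frac{\Lambda_{m-2}(\gamma)}{C_m}-1\ \le\ \rho_m(\gamma)\ \le\ \Lambda_{m-2}(\gamma).$$

One dimension is lost because probabilities sum to one. Another is lost because each action must maximize a linear function over all actions, which puts the distributions on a convex surface. The proof uses one lemma for each direction.

**Lemma 3.4** (From points to technologies). *Let $w_1,\dots,w_n\in\mathbb R^d_{\ge0}$ and $a_i\ge|w_i|^2$. There are a technology $F$ with $d+2$ outcomes and vectors $h^i\ge0$ such that, for all $i,k$,*
$$F_k\cdot h^i=\tfrac12\bigl(a_i+a_k-|w_i-w_k|^2\bigr).$$

*Proof.* Let $b_i=(a_i-|w_i|^2)/2\ge0$, and take $B>\max_i(\|w_i\|_1+b_i)$. Set
$$F_k=\tfrac1B\bigl(w_k,\ b_k,\ B-\|w_k\|_1-b_k\bigr),\qquad h^i=(Bw_i,\ B,\ 0)+b_i\mathbf 1.$$
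Then $F_k\cdot h^i=w_i\cdot w_k+b_k+b_i$, which is the required value. ∎

The next lemma shows that arbitrary technologies and payments, including very large payments on very rare outcomes, give rise to point sets of the same kind.

**Lemma 3.5** (From technologies to points). *Let $F$ have $m\ge2$ outcomes, let $h^1,\dots,h^n\ge0$, and write $M_{ki}=F_k\cdot h^i$. Suppose that $M_{ki}\le M_{ii}\le A$ for all $i,k$, where $A>0$, and that*
$$E_{ik}:=(M_{ii}-M_{ki})+(M_{kk}-M_{ik})>0\qquad(i\ne k).$$
*If $m=2$, then $n\le3$. If $m\ge3$, there are $w_1,\dots,w_n\in\mathbb R^{m-2}_{\ge0}$ with $|w_i-w_k|^2\ge E_{ik}$ and $|w_i|^2\le C_mA$.*

*Proof.* Let $\mu_j=\max_kF_{k,j}$. For an unused outcome, instead set $\mu_j=1$ and all $h^i_j=0$. Define
$$u_k=(F_{k,j}/\mu_j)_j,\qquad v_i=(\mu_jh^i_j/A)_j.$$
Both lie in $[0,1]^m$, since $F_{k,j}h^i_j\le A$. Moreover $u_k\cdot v_i=M_{ki}/A$ and $\mu\cdot u_k=1$.

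Let $\bar u_k,\bar v_i$ be their orthogonal projections onto $\mu^\perp$, which we identify isometrically with $\mathbb R^{m-1}$. The projections have norm at most $\sqrt m$. Since $u_i-u_k\in\mu^\perp$,
$$\bar v_i\cdot(\bar u_i-\bar u_k)=(M_{ii}-M_{ki})/A\ \ge0.\tag{3}$$

Because $E_{ik}>0$, at most one action has $\bar v_i=0$. Put it in a class of its own, with $y_i=0$. Classify the other actions by the position and sign of a coordinate of $\bar v_i$ of largest absolute value. There are at most $2m-1$ classes in all.

Fix a class with position $\nu$, and let $\hat v_i=\bar v_i/\|\bar v_i\|_\infty$. For $i,k$ in this class, (3) and $\|\bar v_i\|_\infty\le\sqrt m$ give
$$(\hat v_i-\hat v_k)\cdot(\bar u_i-\bar u_k)\ \ge\ \frac{E_{ik}}{A\sqrt m}.$$
Coordinate $\nu$ contributes nothing to this product, since $\hat v_i$ and $\hat v_k$ agree there. Let $y_i\in\mathbb R^{m-2}$ be $\bar u_i+\hat v_i$ with coordinate $\nu$ deleted. The inequality $|\xi+\zeta|^2\ge4\,\xi\cdot\zeta$ yields
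$$|y_i-y_k|^2\ge\frac{4E_{ik}}{A\sqrt m},\qquad|y_i|\le2\sqrt m.$$

If $m=2$, all $y_i$ coincide, so each of the three classes has at most one member. If $m\ge3$, multiply all $y_i$ by $(A\sqrt m/4)^{1/2}$. Each class now has the required distances and lies in a ball of squared radius $m^{3/2}A$. Translate these balls into the nonnegative orthant, at mutual distance at least $\sqrt{2A}$ and within distance $O_m(\sqrt A)$ of the origin. Since $E_{ik}\le2A$, pairs from different classes are also far enough apart. ∎

*Proof of Theorem 3.3.* Given points satisfying (2), apply Lemma 3.4 with $s=\max_i|w_i|^2$ and $a_i=\gamma_i+s$. Since $\min(a_i,a_k)=\frac12(a_i+a_k-|a_i-a_k|)$, condition (1) holds.

Conversely, (1) implies the hypotheses of Lemma 3.5 with $A=1+s$ and $E_{ik}\ge|\gamma_i-\gamma_k|$. Hence $\Lambda_{m-2}(\gamma)\le C_m(1+s)$. ∎

## 4 Applying the Characterization

We use two geometric lemmas, proved in Appendix A. Until Section 4.4, only $D=1$ is needed.

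**Lemma 4.1.**

*(a) For every $D\ge1$ there is a bounded map $W:[0,1]^D\to\mathbb R^{2D+1}_{\ge0}$ with $|W(\sigma)-W(\sigma')|^2\ge\|\sigma-\sigma'\|_\infty$. For $D=1$ it satisfies $|W|^2<35$.*

*(b) For every $\ell\ge1$ there are points $w_\alpha\in[0,\ell2^\ell]^2$, indexed by the integers $0\le\alpha<4^\ell$, with $|w_\alpha-w_\beta|^2\ge|\alpha-\beta|$.*

**Lemma 4.2.** *For every $D\ge1$ there is $\kappa_D>0$ with the following property. If points $w_\alpha\in\mathbb R^{2D}$, indexed by $\alpha\in\{0,\dots,4^\ell-1\}^D$, satisfy $|w_\alpha-w_\beta|^2\ge\|\alpha-\beta\|_\infty$, then $\max_\alpha|w_\alpha|\ge(\kappa_D\ell-1)2^\ell$.*

Suppose that $\gamma_1,\dots,\gamma_n$ are equally spaced with gap $\Delta$. Divide points satisfying (2) by $\sqrt\Delta$, and apply Lemma 4.2 to the first $4^\ell$ of them, where $\ell=\lfloor\log_4n\rfloor$. This gives, with an absolute constant and for all large $n$,
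$$\Lambda_2(\gamma)=\Omega(n\Delta\log^2n).\tag{4}$$

### 4.1 Zero Surcharge

Let $m^*(\gamma)$ be the least number of outcomes of a technology with $\rho(F,\gamma)=0$. Let $L(\gamma)$ be the number of dyadic intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain one of $\gamma_1,\dots,\gamma_n$.

**Theorem 4.3.**

1. *For every $\gamma$, we have $L(\gamma)/5\le m^*(\gamma)\le125\,L(\gamma)$.*
2. *If $\gamma_n\le\frac{36}{35}\gamma_1$, then $m^*(\gamma)\le5$.*
3. *Fix $0<g<g'\le1$. If $\gamma_1=g,\dots,\gamma_n=g'$ are equally spaced and $n$ is large enough, then $m^*(\gamma)\ge5$.*

The first two parts follow from a lemma that also allows a positive surcharge.

**Lemma 4.4.** *Let $s\ge0$ and $a_i=\gamma_i+s$ for $1\le i\le n$.*

*(a) If $b$ intervals of the form $[g,\frac{36}{35}g]$ cover all $a_i$, then some technology with $5b$ outcomes has $\rho(F,\gamma)\le s$.*

*(b) If the $a_i$ meet $L$ dyadic intervals, then every technology with $\rho(F,\gamma)\le s$ has at least $L/5$ outcomes.*

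*Proof.* (a) Assign each action to one interval containing its $a_i$. For the actions assigned to $[g,\frac{36}{35}g]$, put
$$w_i=\sqrt{g/35}\;W\bigl(35(a_i-g)/g\bigr).$$
Then $|w_i-w_k|^2\ge|a_i-a_k|$ and $|w_i|^2\le g\le a_i$. Lemma 3.4 gives (1) within this group, using five outcomes. Give different groups disjoint outcomes, and let $h^i$ vanish outside the outcomes of its own group. Then $F_k\cdot h^i=0$ across groups, so (1) holds for all pairs.

(b) Keep one action from each of the $L$ intervals, and renumber them in increasing order. With $h^i$ as in (1), let $N_{ki}=F_k\cdot h^i/\sqrt{a_ia_k}$. This matrix has unit diagonal and rank at most $m$. For $i\ne k$,
$$N_{ki}^2\le\frac{\min(a_i,a_k)}{\max(a_i,a_k)}\le2^{1-|i-k|}.$$
So its squared Frobenius norm is at most $5L$. The trace is at most the sum of the singular values, and Cauchy–Schwarz gives $L^2=(\operatorname{tr}N)^2\le m\cdot5L$. ∎

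*Proof of Theorem 4.3.* Parts 1 and 2 follow from Lemma 4.4 with $s=0$, since $(36/35)^{25}>2$. In part 3, estimate (4) and Theorem 3.3 give $\rho_4(\gamma)\to\infty$ as $n\to\infty$. ∎

### 4.2 A Fixed Number of Outcomes

**Theorem 4.5.**

1. *If $m\le2$ and $n\ge4$, then $\rho_m(\gamma)=\infty$ for every $\gamma$.*
2. *$\rho_3(n)=\Theta(n)$.*
3. *$\rho_4(n)=\Theta(\log^2n)$.*
4. *If $m\ge5$, then $\rho_m(n)\le\bigl((36/35)^{\lfloor m/5\rfloor}-1\bigr)^{-1}$ for every $n$, and $\rho_m(n)\ge2^{-5m}$ for $n>5m$. In particular, $\rho_5(n)\le35$.*

*Proof.* Part 1 follows from Theorem 3.1 and the case $m=2$ of Lemma 3.5. For parts 2 and 3, Theorem 3.3 reduces the task to estimating $\Lambda_1$ and $\Lambda_2$.

*Three outcomes.* The points $w_i=\sum_{k\le i}\sqrt{\gamma_k-\gamma_{k-1}}$ satisfy (2), and $w_n^2\le n$ by Cauchy–Schwarz. If $\gamma_i=i/n$, points satisfying (2) are pairwise at least $n^{-1/2}$ apart, so $\Lambda_1(\gamma)\ge(n-1)^2/n$.

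*Four outcomes.* The lower bound is (4) for $\gamma_i=i/n$. For the upper bound, define the integers
$$\alpha_i=\sum_{k\le i}\lceil n(\gamma_k-\gamma_{k-1})\rceil<2n.$$
They satisfy $|\alpha_i-\alpha_k|\ge n|\gamma_i-\gamma_k|$. Choose $\ell$ with $2n\le4^\ell<8n$. The points $w_{\alpha_i}/\sqrt n$ from Lemma 4.1(b) satisfy (2) and have squared norm at most $16\ell^2$.

*Five or more outcomes.* Let $b=\lfloor m/5\rfloor$, and choose $s$ with $(1+s)/s=(36/35)^b$. Then $b$ intervals as in Lemma 4.4(a) cover $[s,1+s]$, which gives the upper bound. For the lower bound, let the efforts include $1,\frac12,\dots,2^{-5m}$. If $s<2^{-5m}$, the $a_i$ meet at least $5m+1$ dyadic intervals, so Lemma 4.4(b) excludes surcharge $s$. ∎

### 4.3 Monotone Likelihood Ratios

A technology has the *monotone likelihood ratio property* (MLRP) if $F_{i,j}F_{k,j'}\ge F_{i,j'}F_{k,j}$ whenever $1\le i<k$ and $1\le j<j'$.

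**Theorem 4.6.** *Fix $m$ and let $\gamma_i=i/n$. Every MLRP technology with $m$ outcomes has $1+\rho(F,\gamma)=\Omega_m(n^{1/(m+1)})$. If $m\ge4$, some MLRP technology with $m$ outcomes has $\rho(F,\gamma)=O_m(n^{1/b})$, where $b=\lfloor m/2\rfloor-1$.*

For the lower bound, the idea is that MLRP confines the distributions to a curve of bounded length, even after the outcomes are rescaled.

*Proof. Lower bound.* Assume (1), and let $A=1+s$. Keep only the actions $i\ge n/2$, for which $A/2\le a_i\le A$. Define
$$\tau_j=\max_ih^i_j,\qquad\sigma_k=\sum_j\tau_jF_{k,j},\qquad u_{k,j}=\frac{\tau_jF_{k,j}}{\sigma_k},\qquad v_{i,j}=\frac{\sigma_ih^i_j}{\tau_ja_i},$$
with $v_{i,j}=0$ if $\tau_j=0$. We have $a_k\le\sigma_k\le mA$, so $v_i\in[0,2m]^m$. Also $v_i\cdot u_i=1$.

The $u_k$ are probability vectors with MLRP, so they increase in first-order stochastic dominance. Their means $e_k=\sum_jj\,u_{k,j}\in[1,m]$ are therefore nondecreasing. For $i<k$, the difference $e_k-e_i$ is the $\ell_1$ distance between the two distribution functions, so $\|u_k-u_i\|_1\le2(e_k-e_i)$.

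For $i<k$, condition (1) gives
$$(v_i\cdot u_k)(v_k\cdot u_i)=\frac{(F_k\cdot h^i)(F_i\cdot h^k)}{a_ia_k}\le\frac{a_i}{a_k}\le1-\frac{k-i}{nA}.$$
With $\xi=u_k-u_i$, the left side is $(1+v_i\cdot\xi)(1-v_k\cdot\xi)$. Expanding it yields
$$\frac{k-i}{nA}\le2\|v_k-v_i\|_\infty(e_k-e_i)+16m^2(e_k-e_i)^2.\tag{5}$$

Let $q=\lfloor n^{1/(m+1)}\rfloor$ and $Q=q^m\le n/q$. We may assume $q\ge8$. The retained actions contain at least $n/(8Q)$ disjoint windows of $2Q$ consecutive actions. Choose a window on which $e$ increases by $\eta\le8mQ/n$.

Partition $[0,2m]^m$ into $Q$ cubes of side $2m/q$. For each cube that $v$ visits in the window, form the interval $[i,k]$ from its first visit to its last. These intervals cover the window. In a minimal subcover no three intervals share a point, so over that subcover
$$\sum(e_k-e_i)\le2\eta,\qquad\sum(k-i)\ge2Q-Q=Q.$$
Summing (5) gives $Q/(nA)\le8m\eta/q+64m^2\eta^2$. Hence $1/A\le(64m^2+4096m^4)/q$.

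*Upper bound.* By leaving an outcome unused, assume $m=2b+2$. Let $B=n^{1/b}$. Let $\phi_2,\dots,\phi_{m-1}$ be the functions $\cos(\omega y)/\omega$ and $\sin(\omega y)/\omega$ for $\omega\in\{1,B,\dots,B^{b-1}\}$. Let $\phi_1=0$ and $\phi_m=-\sum_{j<m}\phi_j$. Set
$$f_j(y)=4m\bigl(j-\tfrac{m+1}2\bigr)y+\phi_j(y),\qquad F_{k,j}=\frac{1+\varepsilon f_j(\gamma_k)}m.$$
On $[0,1]$ we have $\sum_jf_j=0$, $|f_j|,|f_j'|\le3m^2$, and $f'_{j+1}-f'_j\ge2m$. So for a small $\varepsilon>0$ depending only on $m$, the $F_k$ are distributions and $(\log(1+\varepsilon f_j))'$ increases with $j$. This gives MLRP.

Each of $1$, $\gamma_k$ and $\phi_j(\gamma_k)$ is a fixed linear function of $F_k$ with coefficients $O_m(1)$; for $\gamma_k$, use outcome $1$. By the angle subtraction formula, for each $i$ the penalty
$$S_i(k)=3B\sum_\omega\frac{1-\cos(\omega(\gamma_k-\gamma_i))}{\omega}$$
is a linear function of $F_k$ with coefficients $O_m(B)$. If $k\ne i$, some $\omega$ has $\omega|\gamma_k-\gamma_i|\in[1/B,1]$. Since $1-\cos y\ge y^2/3$ on $[0,1]$, we get $S_i(k)\ge|\gamma_k-\gamma_i|$.

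For a suitable $s=O_m(B)$ there are therefore vectors $h^i\ge0$ with $F_k\cdot h^i=\gamma_i+s-S_i(k)$. They satisfy (1). ∎

### 4.4 Multi-Parameter Types

Now let the type be $c\in[0,1]^D$. The actions have distinct effort vectors $\gamma_i\in[0,1]^D$, with $\gamma_0=0$, and action $i$ costs $c\cdot\gamma_i$. An *observable-action mechanism* is a pair $(x,p)$ satisfying
$$U(c):=p(c)-c\cdot\gamma_{x(c)}\ \ge\ \max\bigl(0,\ p(c')-c\cdot\gamma_{x(c')}\bigr)\qquad\text{for all }c,c'.$$
A technology *supports surcharge $s$* if every such mechanism has an IC contract $(x,t)$ with $t\ge0$ and $T^c_{x(c)}=p(c)+s$. For $D=1$ this agrees with Definition 2.1.

**Theorem 4.7.** *Fix $D$ and $m$. There is a finite $s$ such that every finite set of effort vectors has an $m$-outcome technology supporting surcharge $s$ if and only if $m\ge2D+3$.*

*Proof.* For sufficiency, take $W$ from Lemma 4.1(a). Apply Lemma 3.4 with $w_i=\sqrt{2D}\,W(\gamma_i)$ and $a_i=s:=2D\sup|W|^2$. It uses $2D+3$ outcomes and gives
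$$F_k\cdot h^i\le s-\|\gamma_i-\gamma_k\|_1,$$
with equality for $k=i$.

Let $(x,p)$ be a mechanism, and note that $p\ge0$. If $x(c)=0$, pay $p(c)+s$ on every outcome. Type $c'$ obtains at most $s+U(c')$ from this report. If $x(c)=i\ge1$, pay $s$ on the null outcome and $h^i+p(c)\mathbf 1$ on the others. After this report, type $c'$ obtains $s$ from action $0$. From an action $k\ge1$ he obtains at most
$$s+p(c)-\|\gamma_i-\gamma_k\|_1-c'\cdot\gamma_k\ \le\ s+p(c)-c'\cdot\gamma_i\ \le\ s+U(c').$$
Truthful and obedient behavior yields $s+U(c')$, so the contract is IC.

For necessity, we may assume $m=2D+2$. Let $N=4^\ell$, and let the nonzero efforts form the grid $\{1/N,2/N,\dots,1\}^D$. Suppose that $F$ supports surcharge $s$. Let $h^i$ be a payment vector from the contract for the mechanism $x\equiv i$, $p\equiv\|\gamma_i\|_1$. In the notation of Lemma 3.5, $M_{ii}\le D+s$, and IC gives
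$$M_{ii}-M_{ki}\ \ge\ \max_{c\in[0,1]^D}c\cdot(\gamma_i-\gamma_k)=\sum_\nu(\gamma_{i,\nu}-\gamma_{k,\nu})^+.$$
Hence $E_{ik}\ge\|\gamma_i-\gamma_k\|_1$. Lemma 3.5 yields points in $\mathbb R^{2D}$ of squared norm at most $C_m(D+s)$. After multiplication by $2^\ell$ they satisfy the hypothesis of Lemma 4.2. Thus $\sqrt{C_m(D+s)}\ge\kappa_D\ell-1$, which fails for large $\ell$. ∎

## 5 Conclusion

If monitoring can be designed, the number of outcomes needed for Myerson's lemma to hold exactly is governed by the scales of effort, however many actions share each scale. If a bounded surcharge is allowed, the number is five.

We have not optimized the constants. The bound $35$ is large compared with the agent's costs, and determining $\sup_n\rho_5(n)$ is open. So is the exact exponent under MLRP, which Theorem 4.6 determines within a factor that tends to two as $m$ grows.

## A The Geometric Lemmas

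*Proof of Lemma 4.1.* (a) Let $d=2D+1$, $q=2^D$ and $\lambda=2^{-d/2}$, so that $q\lambda=1/\sqrt2$. Fix a base-$2^d$ expansion of each coordinate of $\sigma$, writing $1$ with all digits maximal. For $j=0,1,\dots$, the $D$ digits in position $j+1$ form one of $2^{dD}=q^d$ tuples. Use a fixed bijection to identify this tuple with a vector $b_j\in\{0,\dots,q-1\}^d$. Set
$$W(\sigma)=\frac{1-\lambda}{1-q\lambda}\sum_{j\ge0}\lambda^jb_j.$$
If the sequences for $\sigma$ and $\sigma'$ first differ at $j$, then $\|\sigma-\sigma'\|_\infty\le\lambda^{2j}$. Some coordinate of $W$ then differs by at least
$$\frac{1-\lambda}{1-q\lambda}\,\lambda^j\Bigl(1-\frac{(q-1)\lambda}{1-\lambda}\Bigr)=\lambda^j.$$
Every coordinate of $W$ is at most $(q-1)(2+\sqrt2)$. For $D=1$ this gives $|W|^2\le18+12\sqrt2<35$.

(b) Identify the base-$4$ digit of $\alpha$ of weight $4^j$ with a vector $b_j\in\{0,1\}^2$, and set $w_\alpha=\sum_{j<\ell}(j+2)2^jb_j$. Note that $\sum_{j'<j}(j'+2)2^{j'}=j2^j$, so $w_\alpha\in[0,\ell2^\ell]^2$. If the highest digit in which $\alpha$ and $\beta$ differ is $j$, then $|\alpha-\beta|<4^{j+1}$. Some coordinate of $w$ then differs by at least $(j+2)2^j-j2^j=2^{j+1}$. ∎

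*Proof of Lemma 4.2.* Let $d=2D$. We use the Gagliardo–Nirenberg–Sobolev inequality: every compactly supported Lipschitz function $\psi$ on $\mathbb R^d$ satisfies $\|\psi\|_{d/(d-1)}\le\int|\nabla\psi|$.

For a configuration as in the lemma, let $\delta(z)=\min_\alpha|z-w_\alpha|$. Let $V_\ell$ be the infimum of $2^{-d\ell}\operatorname{vol}\{\delta<2^\ell\}$ over all configurations at level $\ell$. Thus $V_0$ is the volume of the unit ball. We will prove that
$$V_\ell\ \ge\ \frac1{48\cdot8^D}\sum_{j<\ell}V_j^{1-1/d}.\tag{6}$$

*Extending the labels.* Fix a configuration at level $\ell$, and write $r_\alpha=|z-w_\alpha|$. Define $f:\mathbb R^d\to\mathbb R^D$ by
$$f_\nu(z)=\min_\beta\,(\beta_\nu+2r_\beta^2).$$
Since $|\alpha_\nu-\beta_\nu|\le(r_\alpha+r_\beta)^2\le2r_\alpha^2+2r_\beta^2$, we have
$$\|f(z)-\alpha\|_\infty\le2r_\alpha^2\qquad\text{for every }\alpha.\tag{7}$$
Suppose that $\beta$ attains the minimum in $f_\nu(z)$ and that $w_\alpha$ is nearest to $z$. Then
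$$2r_\beta^2\le\alpha_\nu-\beta_\nu+2\delta^2\le(r_\beta+\delta)^2+2\delta^2,$$
so $r_\beta\le3\delta$. Hence $|\nabla f_\nu|\le12\delta$ almost everywhere.

*One scale.* Fix $0\le j<\ell$, and let $r=2^j$. Partition the grid into $2^{d(\ell-j)}$ subgrids $I$ of side $r^2$, with lowest corners $\alpha_I\in r^2\mathbb Z^D$. Define
$$g_I=\max\bigl(\|f-\alpha_I\|_\infty,\ 3\delta^2\bigr),\qquad\psi_I=\min\bigl(1,\ (4-g_I/r^2)^+\bigr).$$
Each $\psi_I$ is Lipschitz and compactly supported, and $|\nabla\psi_I|\le12\delta/r^2$ almost everywhere.

By (7), $\psi_I=1$ within distance $r$ of any $w_\alpha$ with $\alpha\in I$. These points form a configuration at level $j$, so this neighborhood has volume at least $V_jr^d$. The Sobolev inequality gives
$$\int|\nabla\psi_I|\ \ge\ V_j^{1-1/d}\,r^{d-1}.$$

On the other hand, $\psi_I(z)>0$ requires both $\delta(z)<2r$ and $\|f(z)-\alpha_I\|_\infty<4r^2$. For a given $z$, the latter holds for at most $8^D$ subgrids. Also $\nabla\psi_I=0$ almost everywhere on $\{\psi_I=0\}$. Summing over $I$ and multiplying by $r$, we obtain
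$$2^{d\ell}\,V_j^{1-1/d}\ \le\ 12\cdot8^D\int_{\{\delta<2^{j+1}\}}\frac{\delta}{2^j}.$$

*All scales.* Sum this inequality over $j<\ell$. At each $z$, the nonzero integrands form a geometric sequence with ratio $\frac12$ whose first term is below $2$. Their sum is at most $4$, and it vanishes outside $\{\delta<2^\ell\}$. This proves (6).

For $\ell\ge1$ we have $\sum_{j<\ell}(j+1)^{d-1}\ge(\ell+1)^d/(d2^d)$. Induction on (6) therefore gives $V_\ell\ge\varepsilon(\ell+1)^d$, where
$$\varepsilon=\min\bigl(V_0,\ (48\cdot8^D\,d\,2^d)^{-d}\bigr).$$
If all points have norm at most $K$, then $V_\ell\le V_0(K2^{-\ell}+1)^d$. The lemma follows with $\kappa_D=(\varepsilon/V_0)^{1/d}$. ∎
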